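\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\partial_{\mathbf 1}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries The range of Gabay duality\\ and a sharp smoothness threshold for dual objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calcan, De Marchi and Lindstrom attach a Gabay dual operator to a nonconvex function $f$ and a linear map $A$ that need not be injective. They show that several primal splitting methods, with subproblems solved to stationarity, are resolvent iterations for such operators. We determine, in finite dimensions, how far this duality of operators can be strengthened to a duality of functions. Let $N=\dim\ker A$. If $f$ is $C^{N+1}$ and its Gabay dual is maximal monotone, then that dual is the subdifferential of a convex function. For every $N\geq1$ this fails in $C^N$, where the dual can be exactly a quarter turn of the plane. More generally, for each integer $r\geq 1$, the Gabay duals on $\R^m$ of $C^r$ functions are precisely the operators with $F_\sigma$ graph. The least $N$ that produces all of them is $m(r-1)+1$. The least $N$ that produces a given monotone matrix with skew part of rank $2s>0$ is $s(r-1)+1$. The threshold is visible in the algorithms. For maximal monotone duals with a fixed point of the iteration, the worst-case residual of primal backward--backward splitting has order $1/k$ above the threshold, and order at least $1/\sqrt k$ below it.
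\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:primal}
\minimize_{x,z}\quad f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=0,
\end{equation}
where $f$ and $g$ are continuously differentiable, possibly nonconvex, functions on Euclidean spaces, and $A$ and $B$ are matrices with $m$ rows.

For convex data, Gabay \cite{Gabay} identified the alternating direction method of multipliers (ADMM) with the Douglas--Rachford method (DR) on the Fenchel dual of \eqref{eq:primal}. Tseng \cite{Tseng} did the same for the alternating minimization algorithm (AMA) and forward--backward splitting (FBS). Calcan, De Marchi and Lindstrom \cite{CDL}, building on \cite{CCDL}, removed all hypotheses from these correspondences, including injectivity of $A$ and $B$. They also paired backward--backward splitting (BBS) with a primal method, PBBS. They read each primal subproblem as the search for a stationary point, and they replace the subdifferential of the dual objective by the \emph{Gabay dual operator}
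\[
D_F:=-A\circ F^{-1}\circ(-A^\top),\qquad F=\nabla f .
\]

This leaves open whether the dual objective is lost or only hidden. If $\nabla f$ is a diffeomorphism, then $D_F$ has the symmetric Jacobian $A(\nabla^2f)^{-1}A^\top$ and is a gradient, whether or not $f$ is convex. One may therefore hope that $D_F$ has a potential whenever it is well behaved, for instance maximal monotone. This would be useful, because FBS and BBS have better guarantees for subdifferentials than for general monotone operators.

The closest earlier result is \cite[Proposition~10]{CCDL}. It describes the Gabay duals of arbitrary set-valued maps $F$, but does not address gradients. Themelis and Patrinos \cite{TP} keep a description of nonconvex ADMM in terms of functions by minimizing globally over the fibers of the constraint map. Ekeland \cite{Ekeland} treats smooth nonconvex duality through Lagrangian manifolds. In that language $f$ is a generating family for $D_F$, and such families are known to generate Lagrangian manifolds under rank conditions on their Hessians; see \cite{TU}. We impose no rank condition.

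\paragraph{Contributions}
We show that the answer is governed by the smoothness $r$ of $f$ and the nullity $N=\dim\ker A$.

Theorem~\ref{thm:range} shows that, for every finite $r\ge1$, each operator on $\R^m$ with $F_\sigma$ graph is the Gabay dual of a $C^r$ function. If $r\geq2$, the Hessian of this function can be arbitrarily small. Thus the operator-theoretic generality of \cite{CDL} is already used up by smooth, nearly convex objectives. Theorems~\ref{thm:range} and~\ref{thm:matrix} also give the exact nullity that is needed; see Table~\ref{tab:nullity}.

\begin{table}[htb]
\centering
\begin{tabular}{lc}
\textbf{To be realized by a $C^r$ function} & \textbf{Least $\dim\ker A$}\\
\midrule
all operators on $\R^m$ with $F_\sigma$ graph & $m(r-1)+1$\\
a monotone matrix $S$ with $\rank(S-S^\top)=2s>0$ & $s(r-1)+1$\\
a quarter turn of the plane & $r$
\end{tabular}
\caption{The exact nullity of a realization.}
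\label{tab:nullity}
\end{table}

Theorem~\ref{thm:objective} shows that a maximal monotone Gabay dual has a convex potential when $f\in C^{N+1}$, and need not have one when $f\in C^N$ and $N\ge1$. Corollaries~\ref{cor:AMA} and~\ref{cor:PBBS} show that the convex guarantees for AMA and PBBS carry over to monotone duals at exactly this order of smoothness.

Our examples concern the stationary-point updates of \cite{CDL}, and their stationary points are not minimizers. Remark~\ref{rem:min} shows that the quarter turn cannot arise if all the proximal subproblems have global minimizers.

The lower bounds adapt Morse's decomposition of critical sets \cite{Morse}, in a parametric form close to that of Moreira \cite{Moreira}, to critical values that lie on a Lipschitz surface. The constructions descend from Whitney's counterexample \cite{Whitney35} to the Morse--Sard property, and the idea of sharing digits among coordinates appears in \cite{Grinberg}. Related pathologies are Alberti's gradients, which match a given field off a set of small measure \cite{Alberti}, and the periodic Clarke subgradient orbits of Daniilidis and Drusvyatskiy \cite{DD}. In our setting the function is smooth, the prescribed operator is matched everywhere with no extra values, and the number of variables is optimal.

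\paragraph{Outline}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:lower} proves the obstruction behind all the lower bounds, and section~\ref{sec:upper} gives the matching constructions. Section~\ref{sec:objective} treats dual objectives and the algorithms.

\section{Background and Preliminaries}\label{sec:background}

A set is $F_\sigma$ if it is a countable union of closed sets. We write $\Gamma_0(\R^m)$ for the proper lower semicontinuous convex functions on $\R^m$. A matrix $S$ is monotone if $S+S^\top\succeq0$, and $S_\perp$ denotes the quarter turn of $\R^2$. Jacobians are denoted by primes. Unless stated otherwise, $r\geq1$ is an integer. As in \cite{CDL}, $J_D=(I+D)^{-1}$ is the resolvent and $J^A_F=(A^\top A+F)^{-1}$ is the generalized resolvent. We set the translation vector of \cite{CDL} to zero, since it only adds a constant to $D_F$.

\begin{definition}[Witnesses and realizations]
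Let $f\in C^r(\R^n)$, $F=\nabla f$ and $A\in\R^{m\times n}$. A point $x$ is a \emph{witness} of $(\lambda,u)\in\R^m\times\R^m$ if
\[
\nabla f(x)=-A^\top\lambda\quad\text{and}\quad Ax=-u .
\]
Thus $\gra D_F$ is the set of pairs that have a witness. We call $(f,A)$ a \emph{$C^r$ realization} of the operator $D_F$, with \emph{nullity} $N=\dim\ker A$.
\end{definition}

Unfolding the definitions gives, for $\rho>0$,
\begin{equation}\label{eq:moreau}
x\in J^A_{\rho^{-1}F}(-\rho^{-1}A^\top v)\iff x\text{ is a witness of some }(\lambda,u)\text{ with }\lambda+\rho u=v .
\end{equation}
This is the content of the complete Moreau identity \cite[Theorem~3.1]{CDL}.

In the constructions we take $x=(u,y)\in\R^m\times\R^N$ and $A(u,y)=-u$. The graph of $D_F$ is then
\[
\Lambda(f):=\{(\nabla_uf(u,y),u):\ \nabla_yf(u,y)=0\}.
\]

We use two classical facts. The resolvent of a maximal monotone operator is everywhere defined and firmly nonexpansive \cite{BC}. A nonexpansive map on $\R^m$ that is the gradient of a convex function equals $\prox_\varphi$ for some $\varphi\in\Gamma_0(\R^m)$ \cite[Corollaire~10.c]{Moreau}.

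\section{An obstruction to realizability}\label{sec:lower}

We would like to differentiate the witness equations and use the symmetry of $\nabla^2f$. The difficulty is that witnesses need not depend on $(\lambda,u)$ differentiably, or even continuously. We replace differentiation by a theorem of Sard type.

Let $W\subseteq\R^a\times\R^b$ be open, with points written $(w,y)$. A \emph{chart} in $W$ is a $C^1$ map $\psi(w,v)=(w,\eta(w,v))$ from an open box of $\R^a\times\R^{b'}$ into $W$, where $0\le b'\leq b$ and a fixed set of $b'$ coordinates of $\eta(w,v)$ equals $v$.

\begin{lemma}[Morse decomposition with parameters]\label{lem:morse}
Let $K\subseteq W$ and let $q\geq0$ be an integer. There are countably many charts $\psi_j$ and subsets $Y_j$ of their domains such that $K=\bigcup_j\psi_j(Y_j)$ and the following holds. If $h\in C^q(W)$ vanishes on $K$ and $(w,v)\in Y_j$, then
\[
h(\psi_j(w,\tilde v))=o(\|\tilde v-v\|^q)\quad\text{as }\tilde v\to v .
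\]
\end{lemma}
\begin{proof}
We use induction on $b+q$. If $b=0$ or $q=0$, cover $W$ by countably many boxes and take identity charts.

Let $b,q\geq1$. Let $K_0$ be the set of points of $K$ at which $\nabla_yh=0$ for every $h\in C^q(W)$ that vanishes on $K$. Apply the induction hypothesis to $K_0$ and $q-1$. If $h\in C^q(W)$ vanishes on $K$, then $\nabla_yh$ is $C^{q-1}$ and vanishes on $K_0$. The chain rule gives
\[
\nabla_v(h\circ\psi_j)(w,\tilde v)=o(\|\tilde v-v\|^{q-1}).
\]
Integrating along the segment from $v$ to $\tilde v$ gives the required estimate.

At a point of $K\setminus K_0$, some $C^q$ function that vanishes on $K$ has a nonzero derivative in some $y_i$. By the implicit function theorem, a neighborhood of this point in $K$ lies in the image of a $C^q$ chart $\vartheta$ with $b'=b-1$. Apply the induction hypothesis to $\vartheta^{-1}(K)$ and $q$, and compose the resulting charts with $\vartheta$. They have the required property because $h\circ\vartheta$ is $C^q$ and vanishes on $\vartheta^{-1}(K)$. Countably many such neighborhoods cover $K\setminus K_0$.
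\end{proof}

\begin{proposition}\label{prop:sard}
Let $q,s\geq1$ be integers, and let $\Phi\in C^q(\R^n;\R^p)$ satisfy $\dim\ker\Phi'(x)\leq qs$ for all $x$. Let $c$ map an open subset of $\R^s$ into $\R^p$. Let $T$ be the set of points $t$ at which $c$ is differentiable and for which some $x$ satisfies
\begin{equation}\label{eq:transverse}
\Phi(x)=c(t),\qquad c'(t)e\notin\ran\Phi'(x)\quad\text{for all }e\in\R^s\setminus\{0\}.
\end{equation}
Then $T$ is Lebesgue null.
\end{proposition}
\begin{proof}
For each $t\in T$ choose a point $x(t)$ satisfying \eqref{eq:transverse}. We repeatedly split $T$ into countably many parts and call a typical part $T$ again.

First, we may assume that $\Phi'(x(t))$ has constant rank $a$. Put $b=n-a\leq qs$. By the inverse function theorem, we may assume that all $x(t)$ lie in one open set on which
\[
\Phi(w,y)=(w,\phi(w,y)),\qquad (w,y)\in W\subseteq\R^a\times\R^b,
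\]
after a $C^q$ change of variables and a permutation of the coordinates of $\R^p$. The rank condition says that the $C^{q-1}$ map $\partial_y\phi$ vanishes on $K=x(T)$.

Apply Lemma~\ref{lem:morse} to $K$ and $q-1$. We may assume that $x(t)=\psi(w(t),v(t))$ for a single chart $\psi$, with $(w(t),v(t))$ in the associated set $Y$. The map $\Theta=\Phi\circ\psi$ is $C^1$. For $(w,v)\in Y$ we have $\partial_v\Theta(w,\tilde v)=o(\|\tilde v-v\|^{q-1})$. Hence, as $(\tilde w,\tilde v)\to(w,v)$,
\begin{align*}
\Theta(w,\tilde v)-\Theta(w,v)&=o(\|\tilde v-v\|^q),\\
\Theta(\tilde w,\tilde v)-\Theta(w,\tilde v)&=\partial_w\Theta(w,v)(\tilde w-w)+o(\|\tilde w-w\|).
\end{align*}

Fix $t\in T$ and let $\tilde t\in T$. Write $(w,v)$ and $(\tilde w,\tilde v)$ for the corresponding points of $Y$. Since $w(t)$ consists of coordinates of $c(t)$, we have $\tilde w-w=O(\|\tilde t-t\|)$. Adding the two estimates gives, as $(\tilde t,\tilde v)\to(t,v)$,
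\[
c'(t)(\tilde t-t)-\partial_w\Theta(w,v)(\tilde w-w)=o(\|\tilde t-t\|)+o(\|\tilde v-v\|^q).
\]
The second term on the left lies in $\ran\Phi'(x(t))$. By \eqref{eq:transverse}, the norm of the left side is at least a positive multiple of $\|\tilde t-t\|$. Therefore
\begin{equation}\label{eq:flat}
\|\tilde t-t\|=o(\|\tilde v-v\|^q)\quad\text{as }(\tilde t,\tilde v)\to(t,v).
\end{equation}

In particular, $\|\tilde t-t\|\leq\|\tilde v-v\|^q$ when $(\tilde t,\tilde v)$ lies in some ball about $(t,v)$. Split $T$ so that the radii of these balls are bounded below, and then split it again so that the set of pairs $(t,v(t))$ has small diameter. Now this inequality holds for all $t,\tilde t\in T$, and $v(T)$ lies in a unit cube of $\R^{b'}$. If $b'=0$, then $T$ has at most one point. Otherwise, note that \eqref{eq:flat} now holds as soon as $\tilde v\to v$.

Fix $\eps>0$. For $l\ge1$, let $T_l$ be the set of $t\in T$ such that $\|\tilde t-t\|\leq\eps\|\tilde v-v\|^q$ for all $\tilde t\in T$ with $\|\tilde v-v\|\leq\sqrt n/l$. These sets increase to $T$. Dividing the unit cube into $l^{b'}$ equal cubes covers $T_l$ by $l^{b'}$ sets of diameter at most $\eps(\sqrt n/l)^q$. Since $b'\leq qs$, the outer measure of $T_l$ is at most $\eps^sn^{qs/2}$. Lebesgue outer measure is continuous along increasing unions, so $T$ satisfies the same bound. Let $\eps\to0$.
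\end{proof}

\begin{theorem}[Rank obstruction]\label{thm:obstruction}
Let $s\geq1$ be an integer and let $(f,A)$ be a $C^r$ realization with nullity $N\leq s(r-1)$. Let $t\mapsto(\lambda(t),u(t))$ be a locally Lipschitz map from an open subset of $\R^\ell$ into $\gra D_F$. Then the skew matrix
\[
\omega(t):=\lambda'(t)^\top u'(t)-u'(t)^\top\lambda'(t)
\]
has rank less than $2s$ for almost every $t$.
\end{theorem}
\begin{proof}
Suppose first that $r=1$. Then $A$ is injective, so the witness $x(t)$ is unique and locally Lipschitz. Almost everywhere,
\[
\nabla(f\circ x)=-x'^\top A^\top\lambda=u'^\top\lambda .
\]
The identity $\partial_i\langle\lambda,\partial_ju\rangle-\partial_j\langle\lambda,\partial_iu\rangle=\omega_{ij}$ holds in the sense of distributions, as one sees by mollifying $u$. Its left side is zero because $u'^\top\lambda$ is a gradient. Hence $\omega=0$ almost everywhere.

Now let $r\geq2$. Put
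\[
q=r-1,\qquad \Phi(x)=(\nabla f(x),Ax),\qquad c(t)=(-A^\top\lambda(t),-u(t)).
\]
Then $\ker\Phi'(x)\subseteq\ker A$ has dimension at most $qs$, and the witnesses are the solutions of $\Phi(x)=c(t)$. Let $(\lambda,u)$ be differentiable at $t$, let $x$ be a witness, and define
\[
V(t,x)=\{e\in\R^\ell:\ c'(t)e\in\ran\Phi'(x)\}.
\]
If $c'(t)e_i=\Phi'(x)\xi_i$ for $i=1,2$, then
\[
\langle\lambda'(t)e_1,u'(t)e_2\rangle=-\langle A^\top\lambda'(t)e_1,\xi_2\rangle=\langle\nabla^2f(x)\xi_1,\xi_2\rangle .
\]
This expression is symmetric in the indices. So the form $\omega(t)$ vanishes on $V(t,x)\times V(t,x)$, and its rank is at most twice the codimension of $V(t,x)$.

If $\rank\omega(t)\geq2s$, it follows that some $s$-dimensional coordinate subspace $X$ satisfies $X\cap V(t,x)=\{0\}$. Let $T_X$ be the set of differentiability points $t$ for which this holds with some witness $x$. It is the projection of a Borel set and so is Lebesgue measurable. By Proposition~\ref{prop:sard}, it meets every translate of $X$ in a null set. Fubini's theorem shows that $T_X$ is null, and there are finitely many choices of $X$.
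\end{proof}

\section{The range of Gabay duality}\label{sec:upper}

We now show that Theorem~\ref{thm:obstruction} is sharp for all $r$ and $s$. We first build a function whose Gabay dual is far too large. We then destroy every unwanted witness. The following property makes the second step possible without extra variables.

\begin{definition}[Terraced functions]
A function $h\in C^1(\R^m\times\R^N)$ is \emph{terraced} if there is a closed set $Z\subset\R$ with empty interior such that, for each $i$, we have $\partial_{y_i}h\geq0$ everywhere and $\partial_{y_i}h>0$ wherever $y_i\notin Z$.
\end{definition}

\subsection{Creating and removing witnesses}

\begin{lemma}[Filling a cube]\label{lem:fill}
Let $1\leq s\leq m$ and $N>s(r-1)$. There is a terraced $H\in C^r(\R^m\times\R^N)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Its derivatives of orders $1,\dots,r$ are bounded, and $\nabla H$ is $1$-periodic in $y_1$.
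\item For all $u\in\R^m$ and $\xi\in[-1,1]^s\times\{0\}^{m-s}$, some $y\in[0,1]^N$ satisfies $\nabla_yH(u,y)=0$ and $\nabla_uH(u,y)=\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\sigma\in C^\infty(\R)$ with $\sigma(t+1)=\sigma(t)+1$, $\sigma=0$ on $[0,\frac12]$ and $\sigma'>0$ on $(\frac12,1)$. Since $N/s>r-1$, there is an integer $M\geq7$ such that $\theta=\pi/M$ and $b=2M$ satisfy
\begin{equation}\label{eq:M}
\theta^{N/s}b^{\,r-1}<1 .
\end{equation}
Write each integer $\nu\geq0$ in two ways,
\[
\nu=N(l-1)+(i-1)=s\kappa+(j-1),
\]
where $l\geq1$, $1\leq i\leq N$, $\kappa\geq0$ and $1\leq j\leq s$. Define $H=\sum_{\nu\ge0} H_\nu$, where
\[
H_\nu(u,y)=\theta^\kappa b^{-l}\Big[\sin\Big(b^lu_j+\frac{2\pi}M\sigma(b^ly_i)\Big)+\sigma(b^ly_i)\Big].
\]

We have $|H_\nu|\leq\theta^\kappa(|y_i|+2)$. The derivatives of $H_\nu$ of orders $1,\dots,r$ are uniformly $O(\theta^\kappa b^{l(r-1)})$. Since $\kappa\geq\nu/s-1$ and $l\leq\nu/N+1$, these bounds are summable by \eqref{eq:M}. Each $\nabla H_\nu$ is $1$-periodic in $y_1$ because $M$ divides $b^l$. This proves that $H\in C^r$ and that (i) holds.

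Next,
\[
\partial_{y_i}H_\nu=\theta^\kappa\sigma'(b^ly_i)\Big[1+\frac{2\pi}M\cos\Big(b^lu_j+\frac{2\pi}M\sigma(b^ly_i)\Big)\Big],
\]
and the bracket is positive. So $\partial_{y_i}H\geq0$, with equality exactly when $y_i$ belongs to
\[
Z=\{t:\ \sigma'(b^lt)=0\text{ for all }l\geq1\}.
\]
This set is closed and contains no interval. Hence $H$ is terraced.

For (ii), choose a digit $d_\nu\in\{0,\dots,M-1\}$ for each $\nu$, and put
\[
y_i=\sum_{l\geq1}d_{N(l-1)+i-1}\,b^{-l}.
\]
If $\nu$ corresponds to $(l,i)$, the integer part of $b^ly_i$ is congruent to $d_\nu$ modulo $M$. Its fractional part is at most $(M-1)/(2M-1)<\frac12$. Thus $y_i\in Z$ for all $i$, and $\nabla_yH(u,y)=0$. Also $\partial_{u_j}H=0$ for $j>s$, while for $j\leq s$,
\[
\partial_{u_j}H(u,y)=\sum_{\kappa\geq0}\theta^\kappa\cos\Big(\alpha_{j,\kappa}+\frac{2\pi}Md_{s\kappa+j-1}\Big).
\]
The phases $\alpha_{j,\kappa}$ depend on $u$ but not on the digits, and each digit occurs in exactly one term of one of these sums.

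Whatever the phase, one of the $M$ available cosines lies within $\pi/M=\theta$ of any prescribed number in $[-1,1]$. We can therefore choose the digits successively so that the sum of the first $\kappa$ terms is within $\theta^\kappa$ of $\xi_j$. This proves (ii).
\end{proof}

\begin{lemma}[Stacking]\label{lem:stack}
Let $\mathcal F$ be a nonempty countable family of $C^\infty$ functions on $\R^m$, each bounded and with bounded gradient. There is $\Psi\in C^\infty(\R^m\times\R)$ with $\partial_t\Psi\geq0$ and the following property. For each $\varphi\in\mathcal F$ there are arbitrarily large integers $\tau$ such that $\Psi(u,t)-\varphi(u)$ is constant on $\R^m\times[\tau,\tau+1]$. If $\eps>0$ and $\|\nabla^2\varphi\|\leq\eps$ for all $\varphi\in\mathcal F$, we can also arrange that $\|\nabla^2\Psi\|\leq2\eps$.
\end{lemma}
\begin{proof}
List $\mathcal F$ as $\varphi_0,\varphi_1,\dots$, with each member repeated infinitely often. Add constants so that $\varphi_{j+1}\geq\varphi_j$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For positive integers $L_j$, put $\tau_0=0$, $\tau_{j+1}=\tau_j+1+L_j$ and
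\[
\Psi(u,t)=\varphi_0(u)+\sum_{j\geq0}\chi\Big(\frac{t-\tau_j-1}{L_j}\Big)\big(\varphi_{j+1}(u)-\varphi_j(u)\big).
\]
Then $\partial_t\Psi\ge0$, and $\Psi(u,t)=\varphi_j(u)$ for $t\in[\tau_j,\tau_j+1]$. For $t\in[\tau_j+1,\tau_{j+1}]$, the block $\nabla^2_{uu}\Psi$ is a convex combination of $\nabla^2\varphi_j$ and $\nabla^2\varphi_{j+1}$. The other second derivatives there are uniformly small when $L_j$ is large.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
Let $h$ be terraced and let $\Sigma\subseteq\Lambda(h)$ be an $F_\sigma$ set. Suppose that each point of $\Sigma$ has witnesses $(u,y)$ for $h$ with $y_1$ arbitrarily large. For every $\eps>0$ there is $E\in C^\infty(\R^m\times\R^N)$ with $\|\nabla^2E\|\leq\eps$ and $\Lambda(h+E)=\Sigma$.
\end{lemma}
\begin{proof}
Put $\done=\sum_i\partial_{y_i}$ and $C=\{\nabla_yh=0\}$. Then $C\subseteq\R^m\times Z^N$, and $\done h>0$ off $C$. Write $\Sigma=\bigcup_{j\geq1}\Sigma_j$ with each $\Sigma_j$ closed, and let
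\[
K=\bigcup_{j\geq1}\{(u,y)\in C:\ y_1\geq j,\ (\nabla_uh(u,y),u)\in\Sigma_j\}.
\]
The union is locally finite, so $K$ is closed. By hypothesis, its image under $(u,y)\mapsto(\nabla_uh(u,y),u)$ is $\Sigma$. It suffices to find $E$ such that $\nabla E=0$ on $K$ and $\done(h+E)>0$ off $K$.

Let $(\bar u,\bar y)\in C\setminus K$. Choose a function
\[
e(u,y)=y_1\,\beta(u)\prod_{i=1}^N\chi_i(y_i)
\]
with compact support disjoint from $K$. Here $\beta$ and the $\chi_i$ are nonnegative smooth bumps with $\beta(\bar u)=\chi_i(\bar y_i)=1$, and $\chi_i'=0$ near $Z$. The last condition can be met by letting $\chi_i$ rise and fall inside two short intervals of $\R\setminus Z$, one on each side of $\bar y_i$.

On an open neighborhood $O$ of $\R^m\times Z^N$ we have $\done e=\beta\prod_i\chi_i\geq0$. In particular, $\done e(\bar u,\bar y)=1$. On the compact set $\operatorname{supp}e\setminus O$, the function $\done h$ is bounded away from zero. Consequently $\done e\geq-c\,\done h$ everywhere, for some $c>0$.

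Select countably many such functions $e_j$, with constants $c_j$, so that the open sets $\{\done e_j>0\}$ cover $C\setminus K$. Put $E=\sum_j\eps_je_j$, with $\eps_j>0$ so small that
\[
\eps_j\|e_j\|_{C^j}\leq2^{-j},\qquad \sum_j\eps_jc_j\leq\tfrac12,\qquad\sum_j\eps_j\sup\|\nabla^2e_j\|\leq\eps .
\]
Then $E\in C^\infty$ and $\nabla E=0$ on $K$. On $C\setminus K$ we have $\done(h+E)=\done E>0$. Off $C$ we have $\done(h+E)\geq\frac12\done h>0$.
\end{proof}

\begin{proposition}\label{prop:flex}
Let $P\in\R^{m\times m}$ be symmetric, let $V\subseteq\R^m$ be a subspace of dimension $s\geq1$, and let $N>s(r-1)$. Every $F_\sigma$ set
\[
\Sigma\subseteq\{(\lambda,u):\ \lambda-Pu\in V\}
\]
equals $\Lambda(f)$ for some $f\in C^r(\R^m\times\R^N)$. If $r\geq2$, then $\nabla^2f$ can be made uniformly as close as we like to $\operatorname{diag}(P,0)$.
\end{proposition}
\begin{proof}
After an orthogonal change of coordinates, $V=\R^s\times\{0\}$. Fix $\eps>0$. Let $\mathcal F$ consist of the functions
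\[
u\mapsto R\sin(\langle v,u\rangle/R),
\]
where $v\in V$ is rational and $R\geq\|v\|^2/\eps$ is a positive integer. Their Hessians have norm at most $\eps$. At each fixed $u$, their gradients $v\cos(\langle v,u\rangle/R)$ form a dense subset of $V$.

Take $H$ and $\Psi$ from Lemmas~\ref{lem:fill} and~\ref{lem:stack}. For $\delta>0$, the function
\[
h(u,y)=\tfrac12\langle Pu,u\rangle+\Psi(u,y_1)+\delta H(u,y)
\]
is terraced and $C^r$. Given $(\lambda,u)\in\Sigma$, choose $\varphi\in\mathcal F$ such that
\[
\xi=\delta^{-1}(\lambda-Pu-\nabla\varphi(u))\in V
\]
has norm at most $1$. Take $y$ from Lemma~\ref{lem:fill}(ii). For each integer $\tau$ that Lemma~\ref{lem:stack} associates with $\varphi$, the point $(u,y_1+\tau,y_2,\dots,y_N)$ is a witness of $(\lambda,u)$.

Lemma~\ref{lem:prune} now gives $f=h+E$ with $\Lambda(f)=\Sigma$. If $r\geq2$ and $\delta$ is small, then $\|\nabla^2f-\operatorname{diag}(P,0)\|\leq4\eps$.
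\end{proof}

\subsection{The exact nullity of a realization}

\begin{theorem}[Range of Gabay duality]\label{thm:range}
Let $m,r\geq1$ and $N\geq0$ be integers.
\begin{enumerate}[label=(\roman*)]
\item An operator $D:\R^m\rightrightarrows\R^m$ has a $C^r$ realization if and only if its graph is $F_\sigma$.
\item All such operators have $C^r$ realizations with nullity $N$ if and only if $N\geq m(r-1)+1$. When this holds and $r\geq2$, one may require $\|\nabla^2f\|\leq\eps$ everywhere, for any given $\eps>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The graph of $D_F$ is the projection of a closed set of triples $(\lambda,u,x)$. It is therefore a countable union of compact sets. Conversely, Proposition~\ref{prop:flex} with $P=0$ and $V=\R^m$ realizes every $F_\sigma$ graph when $N>m(r-1)$, with the stated bound on the Hessian.

For the lower bound, consider the operator whose graph is all of $\R^{2m}$. Parametrize this graph by the identity map. Then $\omega$ has rank $2m$ everywhere, and Theorem~\ref{thm:obstruction} excludes $N\leq m(r-1)$.
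\end{proof}

\begin{theorem}[Monotone matrices]\label{thm:matrix}
Let $S$ be a monotone matrix with $\rank(S-S^\top)=2s>0$. Then $S$ has a $C^r$ realization with nullity $N$ if and only if
\[
N\geq s(r-1)+1 .
\]
When this holds and $r\geq2$, one may require that $\nabla f$ be Lipschitz and that $f+\frac\eps2\|\cdot\|^2$ be convex, for any given $\eps>0$. There is no $C^\infty$ realization of $S$.
\end{theorem}
\begin{proof}
($\Rightarrow$). The parametrization $t\mapsto(t,St)$ has $\omega=S-S^\top$. Theorem~\ref{thm:obstruction} gives $N>s(r-1)$. A $C^\infty$ realization would have to satisfy this for every $r$, which is impossible.

($\Leftarrow$). Monotonicity gives $\ker S=\ker S^\top$. Hence $S=Q\tilde SQ^\top$, where $Q$ has orthonormal columns and $\tilde S$ is invertible and monotone, with skew part of rank $2s$. If $(f,A)$ realizes $\tilde S$, then $(f,QA)$ realizes $S$ with the same nullity. We may therefore assume that $S$ is invertible.

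The matrix $T=S^{-1}$ is monotone, and $T-T^\top=T(S^\top-S)T^\top$ has rank $2s$. By the normal form of skew matrices, this form vanishes on $X\times X$ for some subspace $X$ of codimension $s$. Put $V=X^\perp$. With respect to $V\oplus X$, write
\[
T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix},\qquad
P=\begin{bmatrix}cI&T_{21}^\top\\T_{21}&T_{22}\end{bmatrix}.
\]
The block $T_{22}$ is symmetric and positive semidefinite. So $P$ is symmetric, and $P\succeq-\frac\eps2I$ when $c\geq2\|T_{21}\|^2/\eps$. Since $\ran(T-P)\subseteq V$, Proposition~\ref{prop:flex} applies to $\gra S=\{(Tu,u):u\in\R^m\}$ and gives all the claims.
\end{proof}

These realizations may have many witnesses for one point of the graph. That feature is not essential: with a larger nullity, the primal updates can be made unique and continuous.

\begin{proposition}[Unique witnesses]\label{prop:unique}
Every operator $D$ on $\R^m$ with closed graph has a $C^r$ realization in which each point of the graph has exactly one witness, depending continuously on that point. If $D$ is maximal monotone, then $v\mapsto J^A_{\rho^{-1}F}(-\rho^{-1}A^\top v)$ is everywhere defined, single-valued and continuous for each $\rho>0$.
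\end{proposition}
\begin{proof}
Assouad's embedding theorem \cite{Assouad} gives $L$ and $\zeta:\R\to\R^L$ such that $\|\zeta(a)-\zeta(\tilde a)\|$ lies between two positive multiples of $|a-\tilde a|^{1/(r+1)}$. The image of $\zeta$ is closed, and
\[
|a-\tilde a|\leq c\,\|\zeta(a)-\zeta(\tilde a)\|^{r+1}.
\]
So the values $\zeta(a)\mapsto a$, with all derivatives of orders $1,\dots,r$ set to zero, satisfy the hypotheses of Whitney's extension theorem \cite{Whitney34}. We obtain $w\in C^r(\R^L)$ with $w(\zeta(a))=a$ and $\nabla w(\zeta(a))=0$.

Let $\eta\geq0$ be a smooth function whose zero set is the closed set
\[
K=\{(u,\zeta(\lambda_1),\dots,\zeta(\lambda_m)):\ u\in D(\lambda)\}.
\]
With kernel variables $y=(y^1,\dots,y^m)\in(\R^L)^m$ and $t\in\R$, define
\[
f(u,y,t)=\sum_{j=1}^mu_jw(y^j)+t\,\eta(u,y)+\tfrac13t^3 .
\]
The derivative $\partial_tf=\eta+t^2$ vanishes exactly on $K\times\{0\}$. There $\nabla_yf=0$ and $\nabla_uf=\lambda$. This proves the first claim. The second follows from \eqref{eq:moreau}, because $J_{\rho D}$ is everywhere defined and continuous.
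\end{proof}

\section{Dual objectives}\label{sec:objective}

\begin{theorem}[Threshold for a dual objective]\label{thm:objective}
Let $N=\dim\ker A$ and $f\in C^{N+1}(\R^n)$.
\begin{enumerate}[label=(\roman*)]
\item Every locally Lipschitz selection of $D_F$, or of $J_{\rho D_F}$ with $\rho>0$, on an open convex set is a gradient.
\item If $D_F$ is maximal monotone, then $D_F=\partial\varphi$ for some $\varphi\in\Gamma_0(\R^m)$.
\end{enumerate}
For every $N\geq1$, both statements fail for some $f\in C^N(\R^{N+2})$ and some $A$ of nullity $N$, for which $D_F=S_\perp$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:obstruction} with $s=1$ and $r=N+1$. A skew matrix of rank less than two is zero, so $\omega=0$ almost everywhere.

For a selection $u$ of $D_F$, the map $t\mapsto(t,u(t))$ has $\omega=u'-u'^\top$. For a selection $\lambda$ of $J_{\rho D_F}$, the map $t\mapsto(\lambda(t),\rho^{-1}(t-\lambda(t)))$ has $\omega=\rho^{-1}(\lambda'^\top-\lambda')$. In both cases the selection has a symmetric Jacobian almost everywhere. Mollification and the Poincar\'e lemma give (i).

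If $D_F$ is maximal monotone, then $J_{D_F}$ is everywhere defined, monotone and nonexpansive. By (i) it is the gradient of a convex function. Moreau's characterization gives $J_{D_F}=\prox_\varphi$, which is (ii).

The counterexample is Theorem~\ref{thm:matrix} with $S=S_\perp$, $s=1$ and $r=N$.
\end{proof}

\begin{remark}
For any given $\alpha\in(0,1)$, the counterexample can be taken locally $C^{N,\alpha}$. In Lemma~\ref{lem:fill}, with $s=1$ and $r=N$, the $N$th derivatives of $H_\nu$ have $\alpha$-H\"older seminorm $O(\theta^\kappa b^{l(N-1+\alpha)})$. This is summable once $M$ is so large that $\theta^Nb^{N-1+\alpha}<1$. All other terms of $f$ are $C^\infty$. We do not decide the endpoint class $C^{N,1}$.
\end{remark}

\begin{remark}\label{rem:min}
Suppose that $J=J_{\rho D_F}$ is single-valued and continuous, and that the minimum
\[
e(v)=\min_x\ \rho f(x)+\tfrac12\|\rho Ax+v\|^2
\]
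is attained for every $v$. A minimizer satisfies $v+\rho Ax=J(v)$. Hence
\[
e(\tilde v)\leq e(v)+\langle J(v),\tilde v-v\rangle+\tfrac12\|\tilde v-v\|^2 .
\]
Exchanging $v$ and $\tilde v$ and using continuity gives $J=\nabla e$. So no realization of $S_\perp$ has global minimizers in all these subproblems. The threshold is a feature of the passage from minimizers to generalized resolvents made in \cite{CDL}.
\end{remark}

The Lipschitz hypothesis in Theorem~\ref{thm:objective}(i) cannot be weakened to a H\"older one, however smooth $f$ is.

\begin{proposition}\label{prop:holder}
For every $\alpha\in(0,1)$ there are $f\in C^\infty(\R^5)$ and $A\in\R^{2\times5}$ such that $D_F$ is an everywhere defined, single-valued, $\alpha$-H\"older map that is not a gradient.
\end{proposition}
\begin{proof}
Choose $\theta\in(0,\frac12)$ with $4\theta^{1+\alpha}>1$. Let $\phi_1,\dots,\phi_4$ be the homotheties of ratio $\theta$ that send $Q=[0,1]^2$ to the squares centered at the points of $\{\frac14,\frac34\}^2$. Let $C$ be the Cantor set that they generate. Let $\mu$ be a smooth function of integral $1$, supported in a disc about the center of $Q$. Take the disc so small that the horizontal strip it spans misses the four squares. For a composition $\phi$ of $l$ of the homotheties, put $\mu_\phi=(4\theta^2)^{-l}\mu\circ\phi^{-1}$.

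The function $\sum_i\mu_{\phi_i}-\mu$ has integral zero and compact support in the connected open set $\operatorname{int}Q\setminus C$. By de Rham's theorem for compact supports, it is the curl of a smooth field $v$ with compact support in that set. Define
\[
X_{-1}(w)=\Big(0,\int_{-\infty}^{w_1}\mu(t,w_2)\,dt\Big),\qquad X_l=(4\theta)^{-l}\sum_{\phi}v\circ\phi^{-1}\quad(l\geq0),
\]
where $\phi$ runs over the compositions of length $l$. The terms of $X_l$ have disjoint supports, so its $\alpha$-H\"older norm is $O((4\theta^{1+\alpha})^{-l})$. Thus $X=\sum_{l\geq-1}X_l$ is $\alpha$-H\"older, and it vanishes on $C$.

Off $C$ the sum is locally finite. The curl of $X_{-1}+\dots+X_{l-1}$ telescopes to $\sum_\phi\mu_\phi$, which is supported in the squares of generation $l$. Hence $X$ is smooth and curl-free off $C$. Its circulation around $\partial Q$ equals that of $X_{-1}$, which is $1$. So $X$ is not a gradient.

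Let $\mathcal F\subset C_c^\infty(\R^2)$ consist of $0$ and countably many cut-off local potentials of $X$ on $\R^2\setminus C$. Choose them so that each $w\in\R^2$ has some $\varphi\in\mathcal F$ with $\nabla\varphi(w)=X(w)$. With $\Psi$ from Lemma~\ref{lem:stack}, the function
\[
\Psi(w,t)+t-\frac{\sin2\pi t}{2\pi}
\]
is terraced with $Z=\mathbb Z$. Each pair $(X(w),w)$ has witnesses $(w,\tau)$ with $\tau$ arbitrarily large. Lemma~\ref{lem:prune} gives $h\in C^\infty(\R^3)$ with $\Lambda(h)=\{(X(w),w):w\in\R^2\}$.

Finally, put $f(u,w,t)=\langle u,w\rangle-h(w,t)$, with kernel variables $(w,t)$. Then $\Lambda(f)=\gra X$.
\end{proof}

\subsection{Convergence of AMA and PBBS}

Let $G=\nabla g$, and let $D_G$ be its Gabay dual with respect to $B$. In the form used in \cite{CDL}, AMA takes $x^{k+1}\in F^{-1}(-A^\top\lambda^k)$, and PBBS takes $x^{k+1}\in J^A_{\rho^{-1}F}(-\rho^{-1}A^\top\lambda^k)$. Both continue with
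\[
z^{k+1}\in J^B_{\rho^{-1}G}\big(-B^\top(Ax^{k+1}+\rho^{-1}\lambda^k)\big),\qquad\lambda^{k+1}=\lambda^k+\rho(Ax^{k+1}+Bz^{k+1}).
\]
By \eqref{eq:moreau}, their multiplier sequences are exactly the FBS and BBS sequences, respectively:
\[
\lambda^{k+1}\in J_{\rho D_G}(\lambda^k-\rho D_F(\lambda^k)),\qquad\lambda^{k+1}\in J_{\rho D_G}(J_{\rho D_F}(\lambda^k)).
\]

Theorem~\ref{thm:range} and \cite[Theorems~3.3, 3.6 and~4.3]{CDL} show that every FBS, DR or BBS sequence for two operators on $\R^m$ with closed graphs is dual to a run of AMA, ADMM or PBBS on a $C^r$ instance of \eqref{eq:primal}. Thus no finite order of smoothness improves the behavior of the dual iterations if the nullity is unrestricted. For a given nullity, an improvement occurs at order $N+1$.

\begin{corollary}[AMA]\label{cor:AMA}
Suppose that $D_F$ is single-valued, monotone and $L$-Lipschitz on $\R^m$, that $D_G$ is maximal monotone, and that $D_F+D_G$ has a zero. Let $N=\dim\ker A$.
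\begin{enumerate}[label=(\roman*)]
\item If $f\in C^{N+1}$ and $0<\rho<2/L$, then the AMA multipliers converge to a zero of $D_F+D_G$.
\item For every $N\geq1$ there is such an instance with $f\in C^N$ and $L=1$ for which $\|\lambda^k\|=(1+\rho^2)^{k/2}\|\lambda^0\|$ for every $\rho>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i). By Theorem~\ref{thm:objective}, $D_F$ is the gradient of a convex function. It is $1/L$-cocoercive by the Baillon--Haddad theorem. So FBS converges for $0<\rho<2/L$ \cite[Corollary~18.17 and Theorem~26.14]{BC}.

(ii). Realize $D_F=S_\perp$ as in Theorem~\ref{thm:objective}. Take $g(z)=z^2/2$ and $B=0$, so that $D_G=0$. Then $\lambda^{k+1}=(I-\rho S_\perp)\lambda^k$.
\end{proof}

The lower bound in the next result transplants the rotation example of Gu and Yang \cite{GY} for the proximal point method.

\begin{corollary}[PBBS]\label{cor:PBBS}
Let $\rho>0$ and $k\geq2$. Suppose that $D_F$ and $D_G$ are maximal monotone and that $\bar\lambda$ is a fixed point of $J_{\rho D_G}\circ J_{\rho D_F}$. Put $R=\|\lambda^0-\bar\lambda\|$ and $N=\max\{\dim\ker A,\dim\ker B\}$.
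\begin{enumerate}[label=(\roman*)]
\item If $f,g\in C^{N+1}$, then the PBBS residual satisfies
\[
\|Ax^k+Bz^k\|\leq\frac{2R}{\rho(k-1)} .
\]
\item For every $N\geq1$ there is such an instance with $f,g\in C^N$, depending on $k$ and $\rho$, for which every starting point gives
\[
\|Ax^k+Bz^k\|\geq\frac R{\rho\sqrt{\mathrm ek}} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The residual equals $\rho^{-1}\|\lambda^k-\lambda^{k-1}\|$.

(i). Theorem~\ref{thm:objective} gives $D_F=\partial\varphi$ and $D_G=\partial\psi$ with $\varphi,\psi\in\Gamma_0(\R^m)$. Let $\varphi_\rho$ be the Moreau envelope of $\varphi$, whose gradient is $\rho^{-1}$-Lipschitz. Then BBS is the proximal gradient method with step $\rho$ for $\Theta=\varphi_\rho+\psi$, and $\bar\lambda$ minimizes $\Theta$. By \cite[Lemma~2.3 and Theorem~3.1]{BT}, for $j\geq1$,
\[
\Theta(\lambda^j)-\Theta(\lambda^{j+1})\geq\frac{\|\lambda^{j+1}-\lambda^j\|^2}{2\rho},\qquad\Theta(\lambda^j)-\Theta(\bar\lambda)\leq\frac{R^2}{2\rho j}.
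\]
The step lengths are nonincreasing because the iteration map is nonexpansive. Summing the first inequality from $j$ to $k-1$ gives
\[
(k-j)\|\lambda^k-\lambda^{k-1}\|^2\leq R^2/j .
\]
Take $j=\lfloor k/2\rfloor$, for which $j(k-j)\geq(k-1)^2/4$.

(ii). Put $a=(k-1)^{-1/2}$. Realize $D_F=\rho^{-1}aS_\perp$ by Theorem~\ref{thm:matrix}, and take $D_G=0$ as in the previous proof. Then $\bar\lambda=0$ and $\lambda^{j-1}=(I+aS_\perp)\lambda^j$. Hence
\[
\|\lambda^k-\lambda^{k-1}\|^2=\frac{a^2R^2}{(1+a^2)^k}=\frac{R^2}k\Big(1-\frac1k\Big)^{k-1}\geq\frac{R^2}{\mathrm ek}.\qedhere
\]
\end{proof}

\section{Conclusion}

For unrestricted constraint maps, Gabay duality cannot be strengthened to a duality of functions at any finite order of smoothness. Every operator on $\R^m$ with $F_\sigma$ graph is the dual of a $C^r$ objective. For a fixed nullity $N\ge1$, every maximal monotone dual of a $C^{N+1}$ objective has a convex potential, and $C^N$ does not suffice. The same order of smoothness decides whether AMA and PBBS keep their convex guarantees for such duals.

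Two questions remain. One is the endpoint class $C^{N,1}$. The other is the least nullity of a realization with unique and continuous witnesses, for which Proposition~\ref{prop:unique} gives only an upper bound.

\begin{thebibliography}{99}\small

\bibitem{Alberti} G.~Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100:110--118, 1991.

\bibitem{Assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111:429--448, 1983.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2:183--202, 2009.

\bibitem{CCDL} A.~Calcan, J.~Collard, A.~De~Marchi and S.~B. Lindstrom. Resolvent Moreau identities without monotonicity: theory and applications to Gabay duality, Douglas--Rachford and ADMM. arXiv:2605.18158, 2026.

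\bibitem{CDL} A.~Calcan, A.~De~Marchi and S.~B. Lindstrom. Algorithm duality from resolvent Moreau identities. arXiv:2610.29548, 2026.

\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy. Pathological subgradient dynamics. \emph{SIAM J. Optim.} 30:1327--1338, 2020.

\bibitem{Ekeland} I.~Ekeland. Legendre duality in nonconvex optimization and calculus of variations. \emph{SIAM J. Control Optim.} 15:905--934, 1977.

\bibitem{Gabay} D.~Gabay. Applications of the method of multipliers to variational inequalities. In M.~Fortin and R.~Glowinski, editors, \emph{Augmented Lagrangian Methods}, pages 299--331. North-Holland, 1983.

\bibitem{Grinberg} E.~L. Grinberg. On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly} 92:733--734, 1985.

\bibitem{GY} G.~Gu and J.~Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. \emph{SIAM J. Optim.} 30:1905--1921, 2020.

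\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93:273--299, 1965.

\bibitem{Moreira} C.~G. Moreira. Hausdorff measures and the Morse--Sard theorem. \emph{Publ. Mat.} 45:149--162, 2001.

\bibitem{Morse} A.~P. Morse. The behavior of a function on its critical set. \emph{Ann. of Math.} 40:62--70, 1939.

\bibitem{TP} A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. \emph{SIAM J. Optim.} 30:149--181, 2020.

\bibitem{Tseng} P.~Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. \emph{SIAM J. Control Optim.} 29:119--138, 1991.

\bibitem{TU} W.~M. Tulczyjew and P.~Urba\'nski. Regularity of generating families of functions. arXiv:1006.4183, 2010.

\bibitem{Whitney34} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36:63--89, 1934.

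\bibitem{Whitney35} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1:514--517, 1935.

\end{thebibliography}
\end{document}
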